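# What Slow Movers Hide: Minimax Bounds for Correlated Random Coefficient Distributions in Irregular Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Botosaru and Powell (2026a) identify the distribution of correlated random coefficients in linear panels with as many differenced periods as coefficients. We ask how well it can be estimated. Take a bounded scalar coefficient $\beta$ that depends arbitrarily on a regressor with a positive Lipschitz density near zero. We give one formula for the minimax risk of $\mathbb E g(\beta)$, valid for every continuous $g$ up to constants that depend on neither $g$ nor the sample size $n$. It holds both for known normal errors and over unknown error laws with a bounded second moment and a Gaussian lower bound on the characteristic function. The $k$th moment has rate $n^{-1/(2k+1)}$, and no nonpolynomial $g$ has a polynomial rate. The characteristic function of $\beta$ at a single nonzero frequency has rate $\exp\{-(1+o(1))\sqrt{\log n\log\log n}\}$.

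With continuous regressors near the singular set, the absence of polynomial rates persists in every dimension, for known smooth error laws, and when the conditional density of $\beta$ has any fixed number of derivatives in the regressors. We also find the minimax rate for the density of an unbounded scalar coefficient, given a bounded moment of order above one and marginal Sobolev smoothness $s$. With normal errors, the mean integrated squared error is of order $(\log n)^{-2s/(2s+3)}$, against $(\log n)^{-s}$ in classical deconvolution.

## 1 Introduction

Panel data allow slopes to differ across units and to be correlated with the regressors. Chamberlain (1992) studied the average slope in the *regular* design, which has more effective periods $T$ than correlated coefficients $p$. Graham and Powell (2012) studied the *irregular* design $T=p$. Arellano and Bonhomme (2012) moved from averages to distributions in regular designs, and Botosaru and Powell (2026a), henceforth BP, showed that the distribution is identified in irregular designs too. BP propose an estimator and discuss its rate heuristically, but leave large-sample theory open. We determine what any estimator can achieve.

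The outcome equation is that of BP:

$$Y_i=X_i\beta_i+W_iD_i,\qquad i=1,\dots,n. \tag{1}$$

Here $\beta_i$ may depend on the regressors in any way, and $D_i$ is independent of $(\beta_i,X_i,W_i)$. Our exact results concern the scalar irregular design $Y_i=X_i\beta_i+D_i$, which BP use in their simulations and application. We assume that $X_i$ has a positive Lipschitz density near zero.

The difficulty comes from *slow movers*, the units with small $|X_i|$. About $nx$ units have $|X_i|$ of order $x$. With normal errors, each measures $\beta_i^k$ with noise of order $\sqrt{k!}/x^k$. Their $k$th moment is therefore visible only if $x$ exceeds roughly

$$t_k=\sqrt k\,n^{-1/(2k+1)}. \tag{2}$$

Faster movers cannot supply the missing information, because their coefficients may have a different distribution.

Our main result shows that this calculation describes the whole problem. For bounded $\beta_i$, normal errors and any continuous $g$, the minimax risk for $\mathbb Eg(\beta_i)$ is, up to constants, the average over $x$ of the error in approximating $g$ by a polynomial of the degree visible at $x$. The same order is attainable when the error law is unknown, provided it has a bounded second moment and its characteristic function has a Gaussian lower bound. In these classes, finite linear combinations of moments are the only such functionals that can be estimated at a polynomial rate.

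We then consider two departures. First, the negative conclusion extends to every $T=p$, to other smooth error laws, and to coefficients that depend smoothly on the regressors. Even a correctly specified finite Hermite sieve does not restore the parametric rate. Second, for unbounded scalar coefficients we obtain the minimax rate for the density under marginal moment and Sobolev restrictions. With normal errors, no finite degree of smoothness brings the mean integrated squared error down to order $1/\log n$.

Earlier rate results for irregular designs focus on the mean. Graham and Powell (2012) obtain rates approaching $n^{-1/3}$. Sasaki and Ura (2026) correct the bias from trimming slow movers, and Chen, Jin and Ren (2026) use smoothness to obtain faster rates. Botosaru and Powell (2026b) estimate higher moments at rate $n^{-1/2}$ when those moments do not vary with the regressors. Evdokimov (2010) earlier used stayers to learn an error law for deconvolution.

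Dividing by $X_i$ turns the scalar model into a deconvolution problem. In the classical version (Fan, 1991; Meister, 2009) and the heteroskedastic version of Delaigle and Meister (2008), all units share one latent distribution, so very noisy units can be discarded without bias. That is not possible here. For convex models, Donoho and Liu (1991) and Polyanskiy and Wu (2019) express the risk of a linear functional through a modulus of continuity. We evaluate the risk explicitly for all continuous $g$, and we cover the model with an unknown error law, which is not convex. The pairing of moment matching with polynomial approximation comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see also Wu and Yang (2020). We apply it with a degree that varies with the regressor.

Section 2 states the assumptions. Section 3 gives the bounds and examples, and Section 4 constructs estimators that attain the scalar rates. Section 5 concludes, and Appendix A contains the proofs.

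### Notation

We write $\varphi_Z$ for the characteristic function of $Z$, $\imath=\sqrt{-1}$, and $\mathbb E[Z;B]=\mathbb E[Z\mathbf 1_B]$. For a random variable, $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The positive constants $c,C$ may change from line to line, and $a_n\asymp b_n$ means $ca_n\le b_n\le Ca_n$ for large $n$. We often drop the index $i$. For a class of models $\mathcal P$,

$$R_n(g;\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\big|\hat\theta-\mathbb E_Pg(\beta)\big|,$$

where the infimum is over all estimators based on $n$ observations.

## 2 Model

In (1), $X_i$ is $T\times p$ with $T=p$, and $W_i=(\Delta w_i\;\;I_T)$ with $\Delta w_i$ of dimension $T\times q$. The law of the regressors is held fixed throughout.

**Assumption 1.** (i) Units are i.i.d., and $D_i$ is independent of $(\beta_i,X_i,W_i)$. (ii) The conditional characteristic function of $\beta_i$ given $(X_i,W_i)$ is almost surely integrable.

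This combines Assumptions 1 and 4 of BP, and it is part of every class of models below. Part (ii) is not needed for the upper bounds. We impose it so that the lower bounds do not rely on discrete coefficients.

**Assumption 2 (Scalar design).** $(T,p,q)=(1,1,0)$, and $X_i$ has a positive Lipschitz density on a neighborhood of zero.

Let $\bar X=\min(|X|,1)$. Under Assumption 2 there are $x_0\in(0,1]$, $c_X>0$ and $C_X\ge1$ such that $f_X$ is Lipschitz and at least $c_X$ on $[-x_0,x_0]$. Moreover, for $Z\in\{|X|,\bar X\}$, $t>0$ and $a>1$,

$$\Pr(Z\le t)\le C_Xt,\qquad \mathbb E[Z^{-a};Z\ge t]\le\frac{a\,C_X}{a-1}\,t^{1-a}. \tag{3}$$

The second bound follows from the first by integration by parts.

BP require $\varphi_D$ to have no zeros. We quantify this by requiring $|\varphi_D|\ge\omega$, where $\omega$ is one of the envelopes

$$\omega_G(v)=A^{-1}e^{-Av^2},\qquad \omega_\alpha(v)=A^{-1}(1+|v|)^{-\alpha},\qquad A>1,\ \alpha>1.$$

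For suitable $A$, the first envelope admits normal, logistic and Laplace errors.

**Remark 1 (A restriction on the tails is needed).** Suppose $D\sim\mathcal N(0,2)$ and $\beta\mid X=x\sim\mathcal N(0,1)$. Alternatively, suppose $D\sim\mathcal N(0,1)$ and $\beta\mid X=x\sim\mathcal N(0,1+x^{-2})$. Both give $Y\mid X=x\sim\mathcal N(0,2+x^2)$, and both have $\mathbb E|\beta|^m<\infty$ for every $m\in(0,1)$. Continuity of the observed conditional law at zero is therefore not enough for identification. Assumption 5(i) of BP must be read as also requiring $X\beta$ to vanish in the limit. Our scalar classes ensure this by bounding $\beta$ or a moment of order above one.

## 3 Minimax bounds

### 3.1 Linear functionals of the distribution

Let $\mathcal B$ be the class of scalar models with

$$|\beta|\le1,\qquad \mathbb ED^2\le A,\qquad |\varphi_D|\ge\omega_G,$$

and let $\mathcal B_0\subset\mathcal B$ be the subclass with $D\sim\mathcal N(0,1)$. Other known bounds on $\beta$ and other error variances reduce to these by rescaling.

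For continuous $g:[-1,1]\to\mathbb R$, let $\mathcal E_k(g)$ be the uniform distance from $g$ to the polynomials of degree at most $k$. The thresholds in (2) satisfy $0=t_0<t_1<\cdots$ and diverge. Define

$$k_n(x)=\max\{k\ge0:t_k\le x\},\qquad \rho_n(g)=\int_0^1\mathcal E_{k_n(x)}(g)\,dx .$$

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $c,C>0$, depending only on $A$ and the law of $X$, such that for every continuous $g$ and every $n\ge2$,*

$$c\,\rho_n(g)\le R_n(g;\mathcal B_0)\le R_n(g;\mathcal B)\le C\rho_n(g).$$

*Proof.* See Section A.3.

Thus learning the error law from near-stayers costs at most a constant factor relative to knowing that it is standard normal. Since the constants do not depend on $g$, the theorem also covers functionals that change with $n$, such as kernel-smoothed values of the density.

The integrand of $\rho_n$ is nonincreasing and equals $\mathcal E_{k-1}(g)$ on $[t_{k-1},t_k)$. Hence

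$$\max_{k\ge1:\,t_k\le1}t_k\,\mathcal E_{k-1}(g)\le\rho_n(g)\le\sum_{k\ge1}t_k\,\mathcal E_{k-1}(g). \tag{4}$$

**Corollary 1.** *Under the conditions of Theorem 1, let $\mathcal P$ be $\mathcal B_0$ or $\mathcal B$. If $g$ is a polynomial of exact degree $k\ge1$, then $R_n(g;\mathcal P)\asymp n^{-1/(2k+1)}$. If $g$ is not a polynomial on $[-1,1]$, then $n^aR_n(g;\mathcal P)\to\infty$ for every $a>0$.*

*Proof.* In the first case $\mathcal E_{k-1}(g)>0=\mathcal E_k(g)$. In the second, $\mathcal E_{k-1}(g)>0$ for every $k$. Apply (4). ∎

### 3.2 Examples

Each rate below holds over both $\mathcal B_0$ and $\mathcal B$. Write $L=\log n$.

**Example 1 (Moments).** The first four moments have minimax rates $n^{-1/3}$, $n^{-1/5}$, $n^{-1/7}$ and $n^{-1/9}$.

**Example 2 (The characteristic function).** The first stage of BP estimates $\varphi_\beta(u)$. For fixed $u\ne0$, its real and imaginary parts each have minimax risk

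$$\exp\Big\{-(1+o(1))\sqrt{\log n\,\log\log n}\Big\}. \tag{5}$$

To see this, let $g(b)$ be $\cos ub$ or $\sin ub$. Taylor's theorem gives $\mathcal E_k(g)\le|u|^{k+1}/(k+1)!$. Conversely, every Chebyshev coefficient of $g$ of order $j>k$ is at most $2\mathcal E_k(g)$ in modulus. For $j$ of the appropriate parity, that modulus is $2|J_j(u)|\sim2(|u|/2)^j/j!$, where $J_j$ is the Bessel function. Therefore

$$t_k\mathcal E_{k-1}(g)=\exp\{-L/(2k+1)-k\log k+O(k)\}.$$

Taking $k\sim\sqrt{L/\log L}$ in (4) gives the lower bound in (5). In the sum in (4), the terms with $k<\sqrt L/\log L$ or $k>L$ are negligible. The others have $\log k\ge(\frac12-o(1))\log L$, so the inequality between arithmetic and geometric means bounds each of them by (5).

If instead $|X|$ were bounded away from zero and $D$ were standard normal, the sample mean of $\exp\{\imath uY/X+u^2/(2X^2)\}$ would converge at rate $n^{-1/2}$.

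**Example 3 (Negative responses).** For $g(b)=\max(-b,0)$, Bernstein (1914) gives $\mathcal E_k(g)\asymp1/k$. From (2), $k_n(1)\le CL/\log L$. For $K=k_n(x)+1$, the inequality $t_K>x$ gives $1/K\le3\log(\sqrt K/x)/L$. These two bounds show that the minimax risk is of order $\log\log n/\log n$.

### 3.3 General irregular designs

The lower bound in Theorem 1 uses normal errors and conditional laws that change abruptly with $X$. Neither feature is needed to rule out polynomial rates.

**Assumption 3.** Let $T=p\ge1$ and $q\ge0$. (i) $X_i$ has a continuous positive density on a neighborhood of some matrix $x^*$ of rank $p-1$. (ii) $D_i$ has a known, positive, infinitely differentiable density with $\int(\partial^\gamma f_D)^2/f_D<\infty$ for every multi-index $\gamma$.

Nondegenerate multivariate normal and Student laws satisfy (ii).

Fix a Schwartz density $f_0$ on $\mathbb R^p$ and an integer $r\ge0$. Let $\mathcal S_r(f_0)$ consist of the models in which $\beta$ has a conditional density $f(b\mid x)$, given $(X,W)=(x,w)$, such that

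$$\big|\partial_x^\lambda\{f(b\mid x)-f_0(b)\}\big|\le f_0(b)/2\qquad\text{for all }b,\ x\text{ and }|\lambda|\le r.$$

This class contains the model $P_0$ in which $\beta\sim f_0$ is independent of the regressors.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $|\gamma|=k\ge1$. Let $\Psi$ be a real Schwartz function whose derivatives of orders $0,\dots,k$ are bounded in modulus by a multiple of $f_0$. There is $c>0$ such that, for all large $n$, some $P_n\in\mathcal S_r(f_0)$ has marginal density*

$$f_\beta=f_0+c\,n^{-(r+1)/(2k+2r+1)}\,\partial^\gamma\Psi,$$

*while the laws of one observation satisfy $\chi^2(P_n,P_0)\le1/n$.*

**Corollary 2.** *Let Assumptions 1 and 3 hold, and fix $r\ge0$.*

*(i) Let $f_0$ be positive on the open unit ball and zero outside it. If $g$ is continuous on the closed ball and is not a polynomial there, then $n^aR_n(g;\mathcal S_r(f_0))\to\infty$ for every $a>0$.*

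*(ii) Let $p=1$, let $S\ge3$ be odd, and let $f_0(b)\propto(1+b^2)^{(S-1)/2}e^{-b^2/2}$. Consider the models in $\mathcal S_r(f_0)$ whose marginal density lies in the span of the first $S$ Hermite functions. For large $n$, the minimax root mean integrated squared error over these models is at least $c\,n^{-(r+1)/(2S+2r-1)}$.*

*Proof.* See Section A.4 for both results.

**Remark 2 (The Hermite sieve).** BP select $S=3$ in their application and mostly $S=7$ in their bimodal simulations. Suppose these sieves were known to be correct and the errors were known to be standard normal. Without smoothness in the regressor ($r=0$), no estimator could converge uniformly faster than $n^{-1/5}$ and $n^{-1/13}$, respectively.

### 3.4 The density of an unbounded coefficient

Return to the scalar design. For $m>1$ and $s>0$, let $\mathcal F(\omega)$ be the class of models with

$$\mathbb E|\beta|^m\le M,\qquad\int(1+u^2)^s|\varphi_\beta(u)|^2du\le M,\qquad|\varphi_D|\ge\omega.$$

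The first two conditions concern only the marginal law of $\beta$, in keeping with arbitrary dependence on $X$. Put $m^*=m/(m-1)$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $M$ exceed a constant that depends on $m$, $s$ and the law of $X$. Then*

$$\inf_{\hat f}\sup_{\mathcal F(\omega)}\mathbb E\int(\hat f-f_\beta)^2\asymp V_n^{-4s/(2s+3)},\qquad V_n=\begin{cases}\sqrt{\log n},&\omega=\omega_G,\\ n^{1/(2\alpha+m^*)},&\omega=\omega_\alpha.\end{cases}$$

*For $\omega_G$, the lower bound holds even when $D$ is known to be standard normal.*

*Proof.* See Section A.5.

The classical deconvolution rates are $(\log n)^{-s}$ and $n^{-2s/(2s+2\alpha+1)}$ (Meister, 2009). Both rates in Theorem 3 are strictly slower, and their exponents stay below $1$ and $2/(2\alpha+m^*)$ however large $s$ is. The second exponent tends to zero as $m\downarrow1$, which connects it to Remark 1. For $\omega_\alpha$, the least favorable error laws vary with $n$, so the bound concerns the class and not a particular law such as the Laplace.

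## 4 Estimation

Split the sample into two parts of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The first is used to learn the error law, and $\mathbb E_n$ denotes an average over the second. The tuning constants below depend on the constants that define the classes.

### 4.1 First stage

For a window $h\in(0,x_0]$, let $\hat\varphi_h(v)$ be the average of $e^{\imath vY_i}$ over first-part units with $|X_i|\le h$. Set it to zero if there are none. It estimates $\varphi_D(v)\psi_h(v)$, where

$$\psi_h(v)=\mathbb E\big[e^{\imath vX\beta}\,\big|\,|X|\le h\big].$$

In the spirit of Neumann (1997), we use the thresholded reciprocal

$$\hat Q_h(v)=\frac{\mathbf 1\{|\hat\varphi_h(v)|\ge\omega(v)/2\}}{\hat\varphi_h(v)},$$

which is zero below the threshold and satisfies $|\hat Q_h|\le2/\omega$.

**Lemma 1.** *Under Assumptions 1 and 2, if $|\varphi_D(v)|\ge\omega(v)$ and $|\psi_h(v)-1|\le1/4$, then*

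$$\big\|\varphi_D(v)\psi_h(v)\hat Q_h(v)-1\big\|_2\le\frac{C}{\omega(v)\sqrt{nh}}.$$

### 4.2 Linear functionals

For $0\le j\le k$ and $\tau\in[1/n,1]$, we first estimate the trimmed moment $M_j(\tau)=\mathbb E[\beta^j;|X|\ge\tau]$.

For $k=1$ we follow Graham and Powell (2012). Let $\hat\mu$ be the mean of $Y_i$ over first-part units with $|X_i|\le x_0\tau$, or zero if there are none. Set

$$\hat M_{0,1}(\tau)=\mathbb E_n\mathbf 1\{|X|\ge\tau\},\qquad\hat M_{1,1}(\tau)=\mathbb E_n\Big[\frac{Y-\hat\mu}{X};\,|X|\ge\tau\Big].$$

For $k\ge2$, the errors need not have enough moments for this approach. We instead differentiate the deconvolved characteristic function numerically. For $|x|\ge\tau$, define

$$z=\frac{\min(|x|,1)}{\tau},\qquad a=\tau z\sqrt k,\qquad N=\big\lceil10k+\tfrac32\log z\big\rceil,\qquad h=x_0e^{-10k}\tau z^{-1/2}.$$

Let $u_\ell=a\cos\{(2\ell-1)\pi/(2N)\}$ for $\ell=1,\dots,N$. Let $\mathcal IF$ be the polynomial of degree below $N$ that interpolates a function $F$ at these nodes. Define weights by $(\mathcal IF)^{(j)}(0)=\sum_\ell w_\ell F(u_\ell)$. With $\omega=\omega_G$, and with all these quantities evaluated at $x=X$, set

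$$\hat M_{j,k}(\tau)=\operatorname{Re}\,\mathbb E_n\Big[\imath^{-j}\sum_{\ell=1}^Nw_\ell\,e^{\imath u_\ell Y/X}\,\hat Q_h(u_\ell/X);\ |X|\ge\tau\Big].$$

Each mover has its own stayer window, and there is no smoothing across movers.

**Lemma 2.** *Under Assumptions 1 and 2, there is $C_0\ge1$, depending only on $A$ and the law of $X$, such that throughout $\mathcal B$, for $k\ge1$, $0\le j\le k$ and $\tau\in[1/n,1]$,*

$$\|\hat M_{j,k}(\tau)-M_j(\tau)\|_2\le C_0e^{-3k}\tau+\big(C_0\sqrt k/\tau\big)^k\sqrt{\tau/n}.$$

Now let $g_k$ be the best uniform approximation to $g$ of degree at most $k$, and write $g_k(b)-g_{k-1}(b)=\sum_{j\le k}a_{jk}b^j$. With $B=10C_0$ and $\tau_k=Bt_k$, the estimator is

$$\hat\theta=g_0+\sum_{k\ge1:\,\tau_k\le1}\ \sum_{j=0}^ka_{jk}\hat M_{j,k}(\tau_k). \tag{6}$$

### 4.3 The density

Let $V$ solve $n\,\omega(V)^2=V^{m^*}$, so that $V\asymp V_n$. When $\omega=\omega_G$, set $\alpha=2$. With $\langle v\rangle=1+|v|$ and a small constant $c_1$, define

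$$\delta=\frac{2(\alpha-1)}{2+m^*},\qquad h(v)=c_1V^{-m^*}\big(\langle v\rangle/V\big)^{\delta m^*},\qquad\hat Q(v)=\hat Q_{h(v)}(v).$$

With $U=V^{2/(2s+3)}$, the estimator is

$$\hat\varphi_\beta(u)=\mathbb E_n\big[e^{\imath uY/X}\hat Q(u/X);\,|u|\le V|X|\big],\qquad\hat f(b)=\frac1{2\pi}\int_{-U}^Ue^{-\imath ub}\hat\varphi_\beta(u)\,du. \tag{7}$$

It differs from the first stage of BP mainly in that both the stayer window and the mover threshold vary with the frequency.

## 5 Conclusion

In the irregular design, the step from moments to distributions has a large statistical cost. For bounded scalar coefficients and the error classes of Theorem 1, that cost is determined, for every continuous $g$, by how well polynomials approximate $g$. Knowledge of a smooth error law and finitely many derivatives in the regressor do not restore polynomial rates.

We have not proved matching upper bounds for Theorem 2, and our estimators do not adapt to the constants of the classes. Both questions remain open here.

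## A Proofs

We use Le Cam's two-point bound in the following form (Tsybakov, 2009, Theorem 2.2). Suppose the laws of one observation under two models have $\chi^2$ divergence at most $1/n$, or total variation distance at most $1/(2n)$. Then, in any norm, every estimator has expected error under one of the models at least an absolute constant times the distance between the two parameters.

### A.1 Proof of Lemma 1

Let $\xi=\hat\varphi_h-\varphi_D\psi_h$ at frequency $v$. The number $n_h$ of first-part units in the window is binomial with success probability at least $2c_Xh$. Conditioning on it gives

$$\mathbb E|\xi|^2\le\mathbb E\frac{1}{\max(n_h,1)}\le\mathbb E\frac{2}{n_h+1}\le\frac{C}{nh}.$$

If $|\hat\varphi_h|\ge\omega/2$, then $|\varphi_D\psi_h\hat Q_h-1|=|\xi/\hat\varphi_h|\le2|\xi|/\omega$. Otherwise the left side equals one, while $|\xi|\ge3\omega/4-\omega/2=\omega/4$. In both cases it is at most $4|\xi|/\omega$. ∎

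### A.2 Proof of Lemma 2

*The case $k=1$.* By (3), $\operatorname{Var}\hat M_{0,1}\le C\tau/n$. The argument in A.1, with $\mathbb ED^2\le A$ and $|X\beta|\le\tau$ in the window, gives $\|\hat\mu-\mathbb ED\|_2\le\tau+C(n\tau)^{-1/2}$. Write

$$\hat M_{1,1}=\mathbb E_n\Big[\beta+\frac{D-\mathbb ED}{X};\,|X|\ge\tau\Big]+(\mathbb ED-\hat\mu)\,\mathbb E_n[X^{-1};|X|\ge\tau].$$

The first term has mean $M_1(\tau)$. By (3), both sample averages have variance at most $C/(n\tau)\le C$. Also

$$\big|\mathbb E[X^{-1};|X|\ge\tau]\big|\le x_0^{-1}+\int_0^{x_0}\frac{|f_X(x)-f_X(-x)|}{x}\,dx\le C.$$

The two parts of the sample are independent, so the error is at most $C\tau+C(n\tau)^{-1/2}$, as required.

For the remaining steps let $k\ge2$. Constants do not depend on $j,k,\tau,x$ or $n$.

*Step 1: the weights.* Let $\mathsf T_\nu$ be the Chebyshev polynomials. Discrete orthogonality gives

$$\mathcal IF(u)=\sum_{\nu<N}c_\nu\mathsf T_\nu(u/a),\qquad|c_\nu|\le2\max_\ell|F(u_\ell)|.$$

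We have $|\mathsf T_\nu(0)|\le1$, $|\mathsf T_\nu'(0)|\le\nu$ and $\mathsf T_\nu^{(j+2)}(0)=(j^2-\nu^2)\mathsf T_\nu^{(j)}(0)$. Hence $|\mathsf T_\nu^{(j)}(0)|\le N^j$. Since $N\ge a$, it follows that $\sum_\ell|w_\ell|\le2N(N/a)^k$.

Moreover $N\le11k+\frac32\log z\le11k\,z^{3/(22k)}$, so $N^{k+1}\le(11k)^{k+1}z^{1/4}$. Using $k\ge2$ and $z\ge1$,

$$\sum_\ell|w_\ell|\le(C\sqrt k/\tau)^k\,z^{-7/4}. \tag{8}$$

*Step 2: bias.* Let $\varphi_x$ be the characteristic function of $\beta$ given $X=x$. Both $\varphi_x$ and $\psi_h$ are entire, with $|\varphi_x(u)|\le e^{|u|}$ and $|\psi_h(v)-1|\le e^{h|v|}-1$. Since $h/|x|\le e^{-10k}z^{-3/2}$, for complex $|u|\le7k$ we have

$$|\psi_h(u/x)-1|\le14k\,e^{-10k}z^{-3/2}\le1/4. \tag{9}$$

So $F(u)=\varphi_x(u)/\psi_h(u/x)$ is analytic on that disc and bounded there by $\frac43e^{7k}$.

Hermite's remainder formula (Trefethen, 2013, Chapter 11) states that

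$$F(u)-\mathcal IF(u)=\frac1{2\pi\imath}\oint_{|\zeta|=7k}\ \prod_{\ell=1}^N\frac{u-u_\ell}{\zeta-u_\ell}\ \frac{F(\zeta)}{\zeta-u}\,d\zeta .$$

The nodes lie in $[-k,k]$, so on $|u|=k$ each factor of the product has modulus at most $1/3$. On that circle, therefore,

$$|F-\mathcal IF|\le2e^{7k-N}\le2e^{-3k}z^{-3/2}.$$

By (9), $|F-\varphi_x|\le e^{-3k}z^{-3/2}$ on the same circle. Cauchy's estimate and $j!\le k^j$ now give

$$\Big|\imath^{-j}\sum_\ell w_\ell F(u_\ell)-\mathbb E[\beta^j\mid X=x]\Big|\le3e^{-3k}z^{-3/2}. \tag{10}$$

*Step 3: noise.* Given the first part of the sample and $X=x$, the summand in $\hat M_{j,k}$ has mean

$$\imath^{-j}\sum_\ell w_\ell F(u_\ell)\,(\varphi_D\psi_h\hat Q_h)(u_\ell/x).$$

At the real nodes, $|F(u_\ell)|\le4/3$. Also $|u_\ell/x|\le\sqrt k$, so $\omega_G(u_\ell/x)\ge A^{-1}e^{-Ak}$. By Lemma 1, (8), (9) and the definition of $h$, this mean differs from $\imath^{-j}\sum_\ell w_\ell F(u_\ell)$ in $L^2$ by at most

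$$(C\sqrt k/\tau)^k\,(n\tau)^{-1/2}z^{-3/2}. \tag{11}$$

By (3), $\mathbb E[z^{-3/2};|X|\ge\tau]\le3C_X\tau$. Averaging (10) and (11) over $X$ and using Minkowski's inequality, the conditional mean of $\hat M_{j,k}$ obeys the claimed bound.

Finally, the summand is bounded by $(C\sqrt k/\tau)^kz^{-7/4}$. Its average therefore has conditional variance at most $(C\sqrt k/\tau)^{2k}\tau/n$, again by (3). ∎

### A.3 Proof of Theorem 1

Write $\varepsilon(x)=\mathcal E_{k_n(x)}(g)$, which is nonincreasing. The middle inequality holds because $\mathcal B_0\subset\mathcal B$.

*Step 1: upper bound.* A polynomial of degree at most $k$ that is bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the complex unit disc. This is Bernstein's growth inequality for the ellipse with foci $\pm1$ and semi-minor axis one. By Cauchy's estimate, its coefficients have absolute sum at most $(k+1)(1+\sqrt2)^k\le5^k$. Hence $\sum_j|a_{jk}|\le2\cdot5^k\mathcal E_{k-1}(g)$.

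Since $n\tau_k\ge n^{2k/(2k+1)}$ and $B=10C_0$,

$$(C_0\sqrt k/\tau_k)^k\sqrt{\tau_k/n}\le10^{-k}\tau_k.$$

By Lemma 2 and (4), the $k$th term of (6) estimates $\mathbb E[(g_k-g_{k-1})(\beta);|X|\ge\tau_k]$ with $L^2$ error at most

$$C2^{-k}t_k\mathcal E_{k-1}(g)\le C2^{-k}\rho_n(g).$$

These errors sum to at most $C\rho_n(g)$. Together with $g_0$, the targets telescope to $\mathbb E\,g_{k_n(\bar X/B)}(\beta)$. This differs from $\mathbb Eg(\beta)$ by at most

$$\mathbb E\,\varepsilon(\bar X/B)\le C_X\int_0^1\varepsilon(x/B)\,dx\le C_XB\,\rho_n(g).$$

The first inequality applies (3) to the level sets of the monotone function $\varepsilon$.

*Step 2: two models.* Fix $k\ge0$. If $\mathcal E_k(g)>0$, the Hahn–Banach and Riesz theorems give a signed measure on $[-1,1]$, of total variation one, that annihilates polynomials of degree at most $k$ and integrates $g$ to $\mathcal E_k(g)$. Twice its positive part and twice its negative part are probability laws. They share their first $k$ moments, and their means of $g$ differ by $2\mathcal E_k(g)$.

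Replace a draw $b$ from either law by $(1-\eta)b+\eta Z$, where $Z$ is independent with a smooth density supported in $[-1,1]$. The moments still match. For small $\eta>0$ we obtain laws $\nu_k^\pm$ with smooth densities supported in $[-1,1]$ and

$$\int g\,d(\nu_k^+-\nu_k^-)\ge\mathcal E_k(g).$$

If $\mathcal E_k(g)=0$, let both be the law of $Z$.

Fix $0<a\le\min(x_0,1/2)$. Define two models in $\mathcal B_0$ by giving $\beta$ the conditional law $\nu^\pm_{k_n(|x|/a)}$ when $|x|\le a$, and the law of $Z$ otherwise. Their values of $\mathbb Eg(\beta)$ differ by at least $2c_Xa\,\rho_n(g)$.

*Step 3: divergence.* Fix $|x|\le a$ and let $K=k_n(|x|/a)+1$, so that $|x|<at_K$. Let $\bar b$ be the mean of $\nu_{K-1}^-$, and put $\sigma=x(\beta-\bar b)$. Then $|\sigma|\le2|x|\le1$.

Let $\phi$ be the standard normal density and $\mathrm{He}_j$ the monic Hermite polynomials. The conditional densities of $Y-x\bar b$ are

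$$p_\pm(y)=\phi(y)\,\mathbb E_\pm e^{y\sigma-\sigma^2/2}=\phi(y)\sum_{j\ge0}\frac{\mathbb E_\pm\sigma^j}{j!}\,\mathrm{He}_j(y).$$

Jensen's inequality gives $p_-\ge e^{-1/2}\phi$. The terms with $j<K$ agree. By orthogonality and $K!\ge(K/e)^K$,

$$\chi^2(p_+,p_-)\le4e^{1/2}\sum_{j\ge K}\frac{(2x)^{2j}}{j!}\le18\Big(\frac{4ex^2}{K}\Big)^K\le18\,(4ea^2)^K\,n^{-2K/(2K+1)}.$$

A given value of $K$ occurs with probability at most $C_Xat_K$. The divergence between the laws of one observation is therefore at most

$$\frac{18C_Xa}{n}\sum_{K\ge1}\sqrt K\,(4ea^2)^K.$$

This is below $1/n$ for a small $a$ that depends on neither $g$ nor $n$. Le Cam's bound completes the proof. ∎

### A.4 Proofs of Theorem 2 and Corollary 2

*Step 1: a nearly invisible direction.* Choose $\mu\in\mathbb R^p$ with $\operatorname{adj}(x^*)\mu\ne0$, and put $v(x)=\operatorname{adj}(x)\mu$. Then $xv(x)=\det(x)\mu$.

Let $\kappa_0\ge0$ be smooth with $\kappa_0(x^*)>0$. Take its support to be compact and inside a neighborhood on which Assumption 3(i) holds and $v\ne0$. The gradient of the determinant is $\operatorname{adj}(x)'$, so it does not vanish there. Let $\kappa_1$ be a smooth probability density supported in $[-1,1]$, and set

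$$w_\tau(x)=\kappa_0(x)\,\kappa_1(\det(x)/\tau).$$

Define the vector $\pi(x)$ by $(v(x)'\nabla_b)^k=\sum_{|\lambda|=k}\pi_\lambda(x)\partial_b^\lambda$. By the coarea formula, $\Pr(w_\tau(X)\ne0)\le C\tau$, and as $\tau\to0$,

$$G_\tau=\tau^{-1}\mathbb E[w_\tau(X)\pi(X)\pi(X)']\ \longrightarrow\ G_0=\int_{\{\det=0\}}\frac{\kappa_0f_X\,\pi\pi'}{\|\nabla\det\|},$$

where the integral is with respect to surface measure.

The matrix $G_0$ is positive definite. Otherwise a nonzero homogeneous polynomial of degree $k$ would vanish at $v(x)$ for every singular $x$ near $x^*$. But $v(x)$ spans the null space of such an $x$. Taking $x=x^*O$, with $O$ a rotation near the identity, these null spaces cover an open cone. The polynomial would then be zero.

*Step 2: the alternative.* Let $\mathbf e_\gamma$ be the coordinate vector indexed by $\gamma$, and set $a_\tau(x)=w_\tau(x)\pi(x)'G_\tau^{-1}\mathbf e_\gamma$. Then $\mathbb E[a_\tau(X)\pi(X)]=\tau\mathbf e_\gamma$. Define

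$$f(b\mid x)=f_0(b)+c\,\tau^ra_\tau(x)\,(v(x)'\nabla_b)^k\Psi(b).$$

The added term integrates to zero in $b$. Its $x$-derivatives of orders $0,\dots,r$ are bounded by $Cc\,f_0(b)$. For small $c$ we thus have a model in $\mathcal S_r(f_0)$, with marginal density $f_0+c\tau^{r+1}\partial^\gamma\Psi$.

*Step 3: divergence.* Let $J=(0\;\;I_T)'$ and $Z=D+JX\beta$. Since $Y=WZ$, it suffices to bound the divergence for $(X,W,Z)$. Under $P_0$, the conditional density of $Z$ is $p_0(z)=\int f_0(b)f_D(z-Jxb)\,db$. Under the alternative it changes by

$$c\,\tau^ra_\tau(x)\det(x)^k\int\Psi(b)\,f_D^{[k]}(z-Jxb)\,db,\qquad f_D^{[k]}=((J\mu)'\nabla)^kf_D.$$

This follows by taking Fourier transforms and using $xv(x)=\det(x)\mu$. The derivatives of $f_D$ are integrable by Assumption 3(ii).

Since $|\Psi|\le Cf_0$, the Cauchy–Schwarz inequality bounds the square of the last integral by

$$C\,p_0(z)\int f_0(b)\,\frac{(f_D^{[k]})^2}{f_D}(z-Jxb)\,db.$$

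Divide by $p_0$ and integrate over $z$ and the regressors. On the support of $a_\tau$ we have $|\det x|\le\tau$, so $\chi^2\le Cc^2\tau^{2k+2r+1}$. Taking $\tau=n^{-1/(2k+2r+1)}$ and $c$ small proves Theorem 2.

*Step 4: the corollary.* In (i), for each $k$ there are $|\gamma|=k$ and a smooth $\Psi$, compactly supported in the open ball, with $\int g\,\partial^\gamma\Psi\ne0$. Otherwise all distributional derivatives of $g$ of order $k$ would vanish, and $g$ would be a polynomial. Le Cam's bound then gives risk at least $c_kn^{-(r+1)/(2k+2r+1)}$ for large $n$, and $k$ is arbitrary.

In (ii), take $k=S-1$ and $\Psi(b)=e^{-b^2/2}$. Both $f_0$ and $\Psi^{(k)}$ lie in the span of the first $S$ Hermite functions. Apply Le Cam's bound in $L^2(\mathbb R)$. ∎

### A.5 Proof of Theorem 3

*Step 1: upper bound.* Consider (7) with $n$ large. For $|v|\le V$, both envelopes satisfy

$$\omega(V)/\omega(v)\le C(\langle v\rangle/V)^\alpha. \tag{12}$$

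With $h=h(v)$, Hölder's inequality gives

$$|\psi_h(v)-1|\le|v|\,h\Big(\frac{M}{2c_Xh}\Big)^{1/m}\le C\,c_1^{1/m^*}(\langle v\rangle/V)^{1+\delta}.$$

Choose $c_1$ so that this is at most $1/4$ and $h\le x_0$. By (12) and the definitions of $V$ and $\delta$,

$$\frac1{\omega(v)\sqrt{nh}}\le C(\langle v\rangle/V)^{\alpha-\delta m^*/2}=C(\langle v\rangle/V)^{1+\delta}.$$

Lemma 1 now gives $\|\varphi_D(v)\hat Q(v)-1\|_2\le C(\langle v\rangle/V)^{1+\delta}$.

For each fixed $a>1$, (3) implies

$$\Pr(|u|>V|X|)+\mathbb E\big[(\langle u/X\rangle/V)^a;\,|u|\le V|X|\big]\le C\langle u\rangle/V. \tag{13}$$

Condition on the first part of the sample. By (13) with $a=1+\delta$, the conditional mean of $\hat\varphi_\beta(u)$ is within $C\langle u\rangle/V$ of $\varphi_\beta(u)$ in $L^2$. By (12) and (13) with $a=2\alpha$, the conditional variance is at most $CV^{-m^*}\langle u\rangle/V\le C\langle u\rangle^2/V^2$. Parseval's identity gives

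$$\mathbb E\int(\hat f-f_\beta)^2\le C(U^3/V^2+U^{-2s})\le CV^{-4s/(2s+3)}.$$

*Step 2: two coefficient laws.* For the lower bound, redefine

$$V=\Lambda V_n,\qquad U=V^{2/(2s+3)},\qquad h=V^{-m^*},$$

where $\Lambda$ is a large constant. We use the classical device of distinct characteristic functions that agree on an interval (see Lukacs, 1970).

Let $\kappa$ be an even Schwartz density whose characteristic function $\hat\kappa$ is nonnegative and supported in $[-1,1]$. A normalized self-convolution of a smooth, even, nonnegative bump provides such a $\hat\kappa$. Let $\eta_\pm$ equal zero with probability $1/2$, and otherwise have density $\kappa(y)(1\pm\cos2y)$. Their characteristic functions are

$$\lambda_\pm=\tfrac12(1+\hat\kappa\pm H),\qquad H(v)=\tfrac12\{\hat\kappa(v-2)+\hat\kappa(v+2)\}.$$

Here $0\le H\le1/2$, $H$ is supported in $\{1\le|v|\le3\}$, and $\lambda_\pm\ge1/4$.

Set $\sigma(x)=1/U$ for $|x|\le U/V$ and $\sigma(x)=1$ otherwise. With $Z$ standard normal and $X,Z,\eta_\pm$ independent, define

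$$\beta_\pm=\sigma(X)Z+\mathbf 1\{|X|>h\}\frac{\eta_\mp}{VX}.$$

The normal component ensures Assumption 1(ii). By (3), $\mathbb E|\beta_\pm|^m\le C(1+V^{-m}h^{1-m})\le C$. Also

$$|\varphi_{\beta_\pm}(u)|\le e^{-u^2/2}+C_X(U/V)\,e^{-u^2/(2U^2)},$$

so the Sobolev integral is at most $C(1+U^{2s+3}/V^2)\le C$. These constants depend only on $m$, $s$ and the law of $X$.

For $U/2\le u\le U$ and large $n$, the condition $H(u/(VX))\ne0$ forces $h<|X|\le U/V\le x_0$. Hence

$$\varphi_{\beta_-}(u)-\varphi_{\beta_+}(u)=e^{-u^2/(2U^2)}\,\mathbb EH\Big(\frac u{VX}\Big)\ge e^{-1/2}c_X\frac uV\int H(1/y)\,dy.$$

By Parseval's identity, the squared $L^2$ distance between the two densities is at least $cU^3/V^2=cV^{-4s/(2s+3)}$.

*Step 3: normal errors.* Let $D\sim\mathcal N(0,1)$ in both models. The total variation distance for one observation is at most that between $D+\eta_+/V$ and $D+\eta_-/V$. The difference $\Delta$ of their densities has Fourier transform $\hat\Delta(v)=e^{-v^2/2}H(v/V)$, which vanishes for $|v|<V$. By Cauchy–Schwarz and Parseval,

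$$\int|\Delta|\le C\Big(\int|\hat\Delta|^2+\int|\hat\Delta'|^2\Big)^{1/2}\le Ce^{-V^2/4}.$$

For $\Lambda=3$ this is $o(1/n)$, and Le Cam's bound applies.

*Step 4: the polynomial envelope.* We now choose errors that make the two models agree exactly among movers. Pick $c_2\in(0,1)$ with $\hat\kappa^2\ge1/A$ on $[-c_2,c_2]$. Put $\epsilon=4\omega_\alpha(c_2V)$, which is below $1/2$ for large $n$. Let

$$\varphi_{D_\pm}(v)=\{(1-\epsilon)\hat\kappa(v/V)+\epsilon\}\,\lambda_\pm(v/V).$$

This is at least $\hat\kappa(v/V)^2\ge1/A$ for $|v|\le c_2V$, and at least $\epsilon/4$ everywhere. Hence $\varphi_{D_\pm}\ge\omega_\alpha$.

Pair $\beta_\pm$ with $D_\pm$. For $|x|>h$, both conditional characteristic functions of $Y$ equal the same function multiplied by $\lambda_+(v/V)\lambda_-(v/V)$. The conditional laws therefore coincide. For $|x|\le h$, the coefficients have the same law, so the conditional divergence is at most that between $D_+$ and $D_-$.

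Since $\hat\kappa H=0$, the laws of $VD_+$ and $VD_-$ differ by the signed density $\epsilon\kappa(y)\cos2y$. Each law dominates the measure with density $(1-\epsilon)\kappa/2$. Their $\chi^2$ divergence is thus at most $4\epsilon^2$. For one observation,

$$\chi^2\le4C_Xh\epsilon^2\le CV^{-(2\alpha+m^*)}\le1/n$$

when $\Lambda$ is large. Le Cam's bound completes the proof. ∎
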